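\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}

\title{BalancedGD: A Near-Optimal and Length-Independent\\ Convergence Rate for FastRNN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how the cost of training FastRNN to a stationary point depends on the accuracy. Kusupati et al.\ showed that SGD brings the squared gradient norm below $\epsilon$ in $O(1/\epsilon^2)$ iterations, whatever the sequence length $T$. Variance reduction lowers this to $O(1/\epsilon^{3/2})$, which is optimal for generic smooth losses. The BalancedGD algorithm developed here trains a $\tanh$ FastRNN for the total cost of $\tilde O(1/\epsilon)$ SGD iterations, and a lower bound shows that $\Omega(1/\epsilon)$ is necessary. The upper bound is independent of $T$ and of the number of training points, and is quadratic in the number of hidden units. Its constant is exponential in the dimension of a single input vector. A second bound is polynomial in all dimensions and norms and still has an exponent strictly below $3/2$. The main tool is a bounded kernel on sequences that represents the loss derivatives of every norm-bounded FastRNN exactly, with a norm that depends on neither length nor width.
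\end{abstract}

\section{Introduction}

\textbf{Objective}: This paper improves the convergence theorem for FastRNN of Kusupati et al.~\cite[Theorem 3.1]{kusupati} from $O(1/\epsilon^2)$ to $\tilde O(1/\epsilon)$ and shows that the new exponent is optimal. As in~\cite{kusupati}, $\epsilon$ bounds the \emph{squared} norm of the gradient. All rates quoted from other work are converted to this convention.

\textbf{FastRNN training}: FastRNN mixes each new hidden state into the old one with a small weight $\alpha$. For $\alpha=O(1/T)$ the loss is smooth uniformly in $T$, and the $O(1/\epsilon^2)$ bound then follows from the general theory of SGD~\cite{ghadimi}. Variance reduced methods turn the same smoothness into a bound of $O(1/\epsilon^{3/2})$~\cite{spider,snvrg,spiderboost,page}. This appears to be the best known bound for FastRNN that is independent of the number $n$ of training points. It cannot be improved for generic losses in high dimension, even when higher derivatives are bounded~\cite{arjevani1,arjevani2}.

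\textbf{BalancedGD}: A random batch of $m$ sequences estimates the gradient with error about $1/\sqrt m$. This paper shows that a carefully balanced batch attains error about $1/m$, simultaneously for all bounded weights. BalancedGD builds a nested family of such batches once, before training. It then takes gradient steps, evaluating the small batches often and the large ones rarely. Each step sees a gradient of accuracy $\sqrt\epsilon$ at polylogarithmic amortized cost.

\textbf{Kernels for FastRNN}: Batches can be balanced in advance if the loss derivatives, viewed as functions of the input sequence, have small norm in a known reproducing kernel Hilbert space (RKHS). Power series provide such a representation only for small weights, because $\tanh$ and the logistic loss have complex singularities. This paper removes that restriction. It divides all sequences into finitely many cells, whose number depends on neither $T$ nor the width, and expands the network separately on each cell.

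\textbf{Contributions}: The first contribution is the convergence bound of Theorem~\ref{thm:conv}, summarized in Table~\ref{tab:rates}. The second is the matching lower bound of Theorem~\ref{thm:lower}. The third is the kernel representation of Theorem~\ref{thm:rep}. The results are theoretical and the constants are large, so no practical speedup is claimed.

\begin{table}[h]
\centering
\caption{Cost in SGD iterations, up to logarithms. All entries are independent of $T$ and $n$. Here $D$ is the input dimension, $\hat D$ is the width and $R$ bounds the norms.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Dependence on $\epsilon$ & Other factors\\
\midrule
SGD~\cite{kusupati} & $\epsilon^{-2}$ & $\poly(D,\hat D,R)$\\
Variance reduction~\cite{spider,snvrg,spiderboost,page} & $\epsilon^{-3/2}$ & $\poly(D,\hat D,R)$\\
BalancedGD, Theorem~\ref{thm:conv}(b) & $\epsilon^{-1-\omega/2}$ with $\omega<1$ & $\poly(D,\hat D,R)$\\
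BalancedGD, Theorem~\ref{thm:conv}(a) & $\epsilon^{-1}$ & $C_R^{D}\hat D^2$\\
Lower bound, Theorem~\ref{thm:lower} & $\epsilon^{-1}$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{RNN training}: Allen-Zhu et al.~\cite{allenzhu} and Cayci and Eryilmaz~\cite{cayci} proved that gradient methods reach small training loss on wide, randomly initialized RNNs. Their conclusion is stronger than stationarity, but their widths and iteration counts grow with $T$. The present paper keeps the setting of~\cite{kusupati}, in which the width, the data and the initial point are arbitrary.

\textbf{Variance reduction}: SPIDER~\cite{spider}, SNVRG~\cite{snvrg}, SpiderBoost~\cite{spiderboost} and PAGE~\cite{page} attain $\epsilon^{-3/2}$ up to logarithms, and recent work reaches the same rate by other means~\cite{prox}. The lower bounds of~\cite{arjevani1,arjevani2} concern black-box oracles in a dimension that grows with $1/\epsilon$. They do not apply to BalancedGD, which inspects the inputs and whose cost depends on the dimension. The telescoping estimator used below comes from multilevel Monte Carlo~\cite{giles}. Refreshing its levels at different frequencies follows~\cite{snvrg,ishikawa}, and a refresh rule based on distance travelled appears in~\cite{zhou}. These methods draw their batches independently at random.

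\textbf{Balanced batches}: Karnin and Liberty~\cite{karnin} used discrepancy to obtain small coresets for analytic losses of linear models. The halving step below is the self-balancing walk of Alweiss et al.~\cite{als}, applied to pairs in an RKHS as in kernel thinning~\cite{kt}, with extra coordinates as in~\cite{harshaw}. Halving in blocks of growing size is the idea behind Compress~\cite{compress}. Gradient balancing has also been used to reorder the epochs of SGD~\cite{grab,lowrank}, at a cost that grows with $n$.

\textbf{Networks in kernel spaces}: Shalev-Shwartz et al.~\cite{sss} approximated sigmoids of any slope in the RKHS of the kernel $1/(1-\frac12x^\top x')$, and Zhang et al.~\cite{zlj} composed this kernel for deeper networks. The norm of their approximation grows as the error shrinks. Theorem~\ref{thm:rep}(b) is a recurrent analogue. The closest result to Theorem~\ref{thm:rep}(a) is due to Fermanian et al.~\cite{fermanian}. They embedded residual RNNs in the signature RKHS up to error $O(1/T)$, for inputs of total variation below one and, in the case of $\tanh$, weights of norm $O(1/D)$. Theorem~\ref{thm:rep}(a) is exact, needs no regularity of the inputs in time, and allows any bound on the input and output weights.

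\section{FastRNN and BalancedGD}

\textbf{Notation}: An example is $z=(X,y)$ with $y\in\{\pm1\}$, $X=[x_1,\dots,x_T]$, $x_t\in\mathbb R^D$ and $\|x_t\|\le1$. Inputs of norm at most $R_x$ reduce to this case by rescaling $X$ and $W$, and a bias is a constant input coordinate. The parameters are $\theta=(W,U,v)$ with $W\in\mathbb R^{\hat D\times D}$, $U\in\mathbb R^{\hat D\times\hat D}$ and $v\in\mathbb R^{\hat D}$. They are treated as one Euclidean vector of dimension $d=\hat D(D+\hat D+1)$. For a kernel $k(z,z')=\ip{\Psi(z)}{\Psi(z')}$, the RKHS norm $\|g\|_k$ is the least norm of a vector $c$ with $g=\ip c{\Psi(\cdot)}$. The symbol $C_R$ denotes a constant that depends only on $R$ and may change between occurrences.

\subsection{FastRNN}

Starting from $h_0=0$, FastRNN~\cite{kusupati} computes
\[
\tilde h_t=\sigma(Wx_t+Uh_{t-1}),\qquad h_t=\alpha\tilde h_t+\beta h_{t-1}.
\]
The loss is $\ell(z;\theta)=\log(1+\exp(-y\,v^\top h_T))$, and $L(\theta)$ is its average over $n$ training examples. The weights range over
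\[
\K=\{\theta:\|W\|_F\le R_W,\ \|U\|_F\le R_U,\ \|v\|\le R_v\}.
\]
Write $\tau=\alpha T$ and let $R\ge\max(1,\tau,R_W,R_U,R_v)$. The standing assumptions are
\begin{equation}\label{eq:ass}
0<\alpha\le\frac1{4TR_U},\qquad 0\le\beta\le1,\qquad \sup_{a\in\mathbb R}|\sigma^{(l)}(a)|\le l!\quad\text{for all }l\ge0 .
\end{equation}
The first is one of the three conditions that~\cite{kusupati} places on $\alpha$, and the second relaxes its requirement $\beta=1-\alpha$. The third holds for $\tanh$. Indeed, the Taylor coefficients at any real point satisfy $|c_0|,|c_1|\le1$ and $(l+1)c_{l+1}=-\sum_{i=0}^lc_ic_{l-i}$ for $l\ge1$, so $|c_l|\le1$ by induction. It therefore also holds for the sigmoid $\frac12+\frac12\tanh\frac a2$.

The analysis in~\cite{kusupati} takes the norm bounds as given, whereas this paper enforces them by projection. Stationarity is accordingly measured by
\[
\G(\theta)=\operatorname{dist}\big(0,\nabla L(\theta)+N_\K(\theta)\big),
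\]
where $N_\K$ is the normal cone. This equals $\|\nabla L(\theta)\|$ whenever no norm constraint is active. Given an initial point $\theta_0\in\K$, the goal is to find $\hat\theta\in\K$ with
\begin{equation}\label{eq:goal}
\G(\hat\theta)^2\le\epsilon\qquad\text{and}\qquad L(\hat\theta)\le L(\theta_0)+\epsilon .
\end{equation}
The second condition prevents an algorithm from always returning $\theta=0$, which is stationary for $\tanh$.

\subsection{BalancedGD}

The algorithm takes as input a kernel with the following property.

\begin{definition}\label{def:adapted}
Let $B\ge1$ bound the operator norms of the first three derivatives of every $\ell(z;\cdot)$ on $\K$, and let $0\le\omega<1$. A kernel $k$ with $k(z,z)\le4$ is \emph{$(B,\omega)$-adapted} if, for all $\theta\in\K$, unit vectors $u$ and $b\ge2$, the function $g(z)=u^\top\nabla^2\ell(z;\theta)u$ splits as $g=g_1+g_2$ with
\[
\|g_1\|_k\le Bb^{\omega/2},\qquad \sup_z|g_2(z)|\le Bb^{(\omega-1)/2}.
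\]
\end{definition}

Let $\epsilon,\delta\in(0,\frac12)$ and $\eta=\sqrt\epsilon/9$. Let $N$ be the least power of $4$ with $N\ge10^7B^2R^2d\lambda^4/\epsilon$, where $\lambda=\log(24RN/\delta)$. Put $J=\log_2N$ and, for $0\le j<J$,
\[
n_j=2^{-j}N,\qquad b_j=\min\big\{2^{1+\lceil j/(1-\omega)\rceil},\sqrt N,n_j\big\},\qquad r_j=4R\big(2^{-j}b_j^{1-\omega}\big)^{1/2}.
\]
BalancedGD has three stages.

\textbf{(I) Sampling}: Draw a list $S_0$ of $N$ training examples, independently and uniformly.

\textbf{(II) Balancing}: For $j=0,\dots,J-1$, cut $S_j$ into blocks of size $b=b_j$ and halve each block to obtain $S_{j+1}$. To halve $z_1,\dots,z_b$, define
\[
\pi_i=\tfrac15\big(\Psi(z_{2i-1})-\Psi(z_{2i})\big)\oplus\tfrac15\mathbf e_i,\qquad i=1,\dots,b/2,
\]
where the $\mathbf e_i$ are the standard basis vectors of $\mathbb R^{b/2}$. For each $i$ in turn, use the kernel to compute $p_i=\frac1{2\lambda}\sum_{i'<i}s_{i'}\ip{\pi_{i'}}{\pi_i}$. If $|p_i|>1$, abort and return $\theta_0$. Otherwise draw $s_i\in\{\pm1\}$ with mean $-p_i$. Keep $z_{2i}$ if $s_i=1$ and $z_{2i-1}$ if $s_i=-1$.

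\textbf{(III) Descent}: Let $L_j$ be the average loss on $S_j$ and let $E_j=L_j-L_{j+1}$. Start at $\theta=\theta_0$. Each level $j<J$ stores an anchor $\theta^{j}$, initially $\theta_0$, together with $\nabla E_j(\theta^j)$. Repeat the following steps.
\begin{enumerate}
\item For each $j$ with $\|\theta-\theta^j\|>r_j$, set $\theta^j=\theta$ and recompute $\nabla E_j(\theta^j)$.
\item Form $\hat g=\nabla L_J(\theta)+\sum_{j<J}\nabla E_j(\theta^j)$, and let $\theta^+$ be the projection of $\theta-\hat g/B$ onto $\K$.
\item If $B\|\theta^+-\theta\|<4\eta$, return $\hat\theta=\theta^+$. Otherwise set $\theta=\theta^+$.
\end{enumerate}

\subsubsection{Analysis}

Cost is measured in units of $Td$ arithmetic operations, which is the order of one SGD iteration on one sequence. All the work of the three stages is counted, including kernel evaluations. Define
\begin{equation}\label{eq:omega}
\Gamma=48e^4R_W(1+\tau R_v),\qquad
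\omega_\Gamma=\begin{cases}0&\text{if }\Gamma\le1,\\ \log2\big/\log(2/\tanh\Gamma)&\text{if }\Gamma>1.\end{cases}
\end{equation}
Note that $\omega_\Gamma<1$ for every $\Gamma$, and that it does not depend on $D$ or $\hat D$.

\begin{theorem}[Convergence Bound]\label{thm:conv}
Assume~\eqref{eq:ass}. For every training set, every $\theta_0\in\K$ and all $\epsilon,\delta\in(0,\frac12)$, with probability at least $1-\delta$ BalancedGD returns a point satisfying~\eqref{eq:goal} at a total cost $M$ bounded as follows.
\begin{enumerate}
\item[(a)] If $\sigma(0)=0$, as for $\tanh$, and the kernel of Theorem~\ref{thm:rep}(a) is used, then
\[
M\le\frac{C_R^{D}\,\hat D^2}{\epsilon}\,\log^5\frac{\hat D}{\epsilon\delta}.
\]
\item[(b)] If the kernel of Theorem~\ref{thm:rep}(b) is used, then
\[
M\le\frac{\poly(D,\hat D,R)}{\epsilon^{1+\omega_\Gamma/2}}\,\log^7\frac1{\epsilon\delta}.
\]
\end{enumerate}
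\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Assume~\eqref{eq:ass} with $\sigma=\tanh$ and $\beta=1-\alpha$. There are $\theta_0\in\K$ and a constant $c>0$, depending only on $\tau,R_W,R_v$, such that the following holds for $\epsilon\le c$ and $n\ge25/\epsilon$. Any randomized algorithm that achieves~\eqref{eq:goal} with probability at least $3/4$ on every training set of size $n$ must read at least $c/\epsilon$ examples in the worst case.
\end{theorem}

\begin{theorem}[Representation Bound]\label{thm:rep}
Assume~\eqref{eq:ass}.
\begin{enumerate}
\item[(a)] If $\sigma(0)=0$, there is a $(C_R^D,0)$-adapted kernel, with $g_2=0$, that can be evaluated in $C_R^DT$ operations. The kernel depends only on $D$, $R$ and $T$.
\item[(b)] The following kernel is $(\poly(\hat D,R),\omega_\Gamma)$-adapted:
\begin{equation}\label{eq:simple}
k(z,z')=\mathbf 1[y=y']\Big(1-\frac1T\sum_{t=1}^T\frac{x_t^\top x_t'}{4-x_t^\top x_t'}\Big)^{-1}.
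\end{equation}
\end{enumerate}
\end{theorem}

For fixed input dimension and norms, Theorems~\ref{thm:conv}(a) and~\ref{thm:lower} show that the optimal dependence on the accuracy is $\tilde\Theta(1/\epsilon)$, uniformly in $T$. Part~(b) keeps the polynomial dependence on the other parameters that~\cite{kusupati} has. Its exponent is below $3/2$ for all norms and equals $1$ when $\Gamma\le1$.

A bound in expectation, the form used in~\cite{kusupati}, follows at once. Take $\delta=\epsilon/B^2$ and return $\theta_0$ if the cost bound is exceeded. Since $\G\le B$, this gives $\ex[\G(\hat\theta)^2]\le2\epsilon$.

The procedure analyzed in~\cite{kusupati} cannot attain these rates. It takes $M$ steps of size $O(M^{-1/2})$ and returns a uniformly random iterate. If $\nabla L(\theta_0)\ne0$, its first $\Omega(\sqrt M)$ iterates stay where the gradient norm is at least half its initial value. Its expected squared gradient norm is therefore $\Omega(M^{-1/2})$.

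\section{Conclusions}

This paper showed that FastRNN can be trained to stationarity for the cost of $\tilde O(1/\epsilon)$ SGD iterations at every sequence length, and that the exponent cannot be lowered. Several limitations remain. The proof gives $C_R=\exp\exp(O(R^4))$, and $1-\omega_\Gamma$ is exponentially small in $\Gamma$. The gain over variance reduction therefore appears only when $\epsilon$ is small in terms of the network. It is open whether $\tilde O(1/\epsilon)$ holds for all norms with a constant polynomial in $D$. The analysis also requires an analytic activation and, like that of~\cite{kusupati}, keeps $\alpha$ and $\beta$ fixed.

\begin{thebibliography}{99}\small
\bibitem{agler} J.~Agler and J.~E. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li, and Z.~Song. On the convergence rate of training recurrent neural networks. In \emph{NeurIPS}, 2019.
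\bibitem{als} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
\bibitem{arjevani1} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem{arjevani2} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In \emph{COLT}, 2020.
\bibitem{babenko} K.~I. Babenko. On the best approximation of a class of analytic functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 22, 1958.
\bibitem{lowrank} A.~M. Carrell, A.~Gong, A.~Shetty, R.~Dwivedi, and L.~Mackey. Low-rank thinning. In \emph{ICML}, 2025.
\bibitem{cayci} S.~Cayci and A.~Eryilmaz. Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv:2402.12241, 2024.
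\bibitem{kt} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{JMLR}, 2024.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{fermanian} A.~Fermanian, P.~Marion, J.-P. Vert, and G.~Biau. Framing RNN as a kernel method: A neural ODE approach. In \emph{NeurIPS}, 2021.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{harshaw} C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{JASA}, 2024.
\bibitem{prox} Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization. arXiv:2612.46078.
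\bibitem{ishikawa} K.~Ishikawa. On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent. arXiv:2310.02402, 2023.
\bibitem{karnin} Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. In \emph{COLT}, 2019.
\bibitem{kusupati} A.~Kusupati, M.~Singh, K.~Bhatia, A.~Kumar, P.~Jain, and M.~Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. In \emph{NeurIPS}, 2018. arXiv:1901.02358.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.
\bibitem{grab} Y.~Lu, W.~Guo, and C.~De~Sa. GraB: Finding provably better data permutations than random reshuffling. In \emph{NeurIPS}, 2022.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
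\bibitem{sss} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
\bibitem{compress} A.~Shetty, R.~Dwivedi, and L.~Mackey. Distribution compression in near-linear time. In \emph{ICLR}, 2022.
\bibitem{spiderboost} Z.~Wang, K.~Ji, Y.~Zhou, Y.~Liang, and V.~Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. In \emph{NeurIPS}, 2019.
\bibitem{zlj} Y.~Zhang, J.~D. Lee, and M.~I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In \emph{ICML}, 2016.
\bibitem{snvrg} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.
\bibitem{zhou} Q.~Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
\end{thebibliography}

\appendix

\section{Convergence Analysis for BalancedGD}

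Fix a $(B,\omega)$-adapted kernel. The set $\K$ is convex and lies in the ball of radius $2R$, so its diameter is at most $4R$.

\textbf{Deviation bound for one block}: The following argument is a version of the one in~\cite{als}. For the analysis, let the walk continue with $s_i=-p_i$ when $|p_i|>1$. Put $w_i=\sum_{i'\le i}s_{i'}\pi_{i'}$ and note that $\|\pi_i\|^2\le17/25$. For every fixed vector $c$,
\begin{equation}\label{eq:subg}
\ex\exp\ip c{w_i}\le\exp(\lambda\|c\|^2).
\end{equation}
To see this, write $w_i=w_{i-1}-\frac1{2\lambda}\ip{w_{i-1}}{\pi_i}\pi_i+(s_i+p_i)\pi_i$. Given the past, $s_i+p_i$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma and induction on $i$ bound the logarithm of the left side of~\eqref{eq:subg} by
\[
\lambda\Big\|c-\frac{\ip c{\pi_i}}{2\lambda}\pi_i\Big\|^2+\frac12\ip c{\pi_i}^2
=\lambda\|c\|^2-\Big(\frac12-\frac{\|\pi_i\|^2}{4\lambda}\Big)\ip c{\pi_i}^2\le\lambda\|c\|^2 .
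\]
In particular $\Pr(|p_i|>1)\le2e^{-\lambda}$. Fewer than $N$ signs are drawn in total, so the algorithm aborts with probability at most $2Ne^{-\lambda}\le\delta/12$.

\textbf{Deviation bound for $\nabla^2E_j$}: Condition on $S_j$. Fix $\theta$ and $u$, and split $g=g_1+g_2$ as in Definition~\ref{def:adapted} with $b=b_j$. Let $g_1=\ip{c_1}{\Psi}$ with $\|c_1\|\le Bb^{\omega/2}$. Within a block, $g(z_{2i-1})-g(z_{2i})=\ip c{\pi_i}$ for
\[
c=5c_1\oplus5\big(g_2(z_{2i-1})-g_2(z_{2i})\big)_{i\le b/2},\qquad \|c\|^2\le75B^2b^{\omega}.
\]
Unless the algorithm aborts, $u^\top\nabla^2E_j(\theta)u$ equals $Z=n_j^{-1}\sum_{\text{blocks}}\ip c{w_{b/2}}$. The $n_j/b_j$ walks are independent, so~\eqref{eq:subg} gives, for all real $t$,
\[
\ex e^{tZ}\le\exp(75\lambda B^2\nu_j^2t^2),\qquad\text{where }\nu_j=\big(b_j^{\omega-1}/n_j\big)^{1/2}\ge1/N .
\]
Hence $|Z|\le30B\sqrt d\,\lambda\nu_j$ except with probability $2e^{-3d\lambda}$.

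Take $1/N$-nets of $\K$ and of the unit sphere. Each has at most $e^{d\lambda}$ points. Moving $(\theta,u)$ to the nets changes $u^\top\nabla^2E_j(\theta)u$ by at most $6B/N$, because the second and third derivatives of $E_j$ are bounded by $2B$. Put $A=36B\sqrt d\,\lambda$. By a union bound over the nets and levels, outside a further event of probability $2Je^{-\lambda}\le\delta/12$,
\begin{equation}\label{eq:hess}
\sup_{\theta\in\K}\|\nabla^2E_j(\theta)\|\le A\nu_j\qquad\text{for all }j<J .
\end{equation}

\textbf{Deviation bound for $\hat g$}: Hoeffding's inequality on the same nets gives $\sup_\K\|\nabla L_0-\nabla L\|\le A/\sqrt N$ except with probability $\delta/12$. Assume from now on that none of the three bad events occurs. Both bounds are uniform over $\K$, so they apply to the iterates. Step 1 ensures $\|\theta-\theta^j\|\le r_j$. Since $L_0=L_J+\sum_{j<J}E_j$ and $\nu_jr_j=4R/\sqrt N$, every iteration has
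\[
\|\hat g-\nabla L(\theta)\|\le\frac{A(1+4RJ)}{\sqrt N}\le\frac{252BR\sqrt d\,\lambda^2}{\sqrt N}\le\eta .
\]

\textbf{Progress of the descent}: Let $s=\theta^+-\theta$. The projection satisfies $-\hat g-Bs\in N_\K(\theta^+)$, so $\hat g^\top s\le-B\|s\|^2$. As $\nabla L$ is $B$-Lipschitz,
\[
L(\theta^+)\le L(\theta)+\eta\|s\|-\tfrac B2\|s\|^2,\qquad
\G(\theta^+)\le\|\nabla L(\theta^+)-\hat g-Bs\|\le\eta+2B\|s\| .
\]
A step with $B\|s\|\ge4\eta$ lowers $L$ by at least $\eta\|s\|\ge4\eta^2/B$. On $\K$ the loss varies by at most $4BR$, and $4BR\le\eta\sqrt N$. There are therefore at most $N$ such steps, and their total length is at most $\sqrt N$. The final step raises $L$ by at most $4\eta^2\le\epsilon$ and ends with $\G\le9\eta=\sqrt\epsilon$. This proves~\eqref{eq:goal}.

\textbf{Cost of balancing}: Level $j$ uses $O(n_jb_j)$ kernel evaluations. Since $b_j^{1-\omega}\le4\cdot2^j$ and $b_j\le\sqrt N$, one has $n_jb_j\le4Nb_j^\omega\le4N^{1+\omega/2}$.

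\textbf{Cost of the descent}: Initializing the anchors costs $O(N)$. The list $S_J$ has one element, so the iterations cost $O(JN)$ apart from refreshes. A level with $r_j\ge4R$ is never refreshed. Any other level has $b_j^{1-\omega}<2^j$, which forces $b_j=\min\{\sqrt N,n_j\}$. It is refreshed at most $\sqrt N/r_j$ times, at a total cost of order
\[
n_j\sqrt N/r_j\le N^{3/2}\,2^{-j/2}\,b_j^{(\omega-1)/2}.
\]
If $b_j=\sqrt N$, then $2^{-j/2}<b_j^{(\omega-1)/2}$ bounds this by $N^{1+\omega/2}$. If $b_j=n_j$, then $2^{-j}=n_j/N$ shows that it equals $Nn_j^{\omega/2}\le N^{1+\omega/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By the above, with probability at least $1-\delta$ the algorithm achieves~\eqref{eq:goal} using $O(\lambda N^{1+\omega/2})$ kernel evaluations and as many further units of cost. Here $N=O(B^2R^2d\lambda^4/\epsilon)$, $\lambda=O(\log\frac{BRd}{\epsilon\delta})$ and $d\le(D+2)\hat D^2$. Now apply Theorem~\ref{thm:rep}. In case (a), $\omega=0$, and both $B$ and the cost of a kernel evaluation are at most $C_R^D$. In case (b), $\omega=\omega_\Gamma<1$, $B=\poly(\hat D,R)$, and a kernel evaluation costs $O(1)$ units.
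\end{proof}

\section{Representation Bound for FastRNN}

Write $\sigma_l=\sigma^{(l)}/l!$. By~\eqref{eq:ass}, $\sigma$ extends holomorphically to the strip $|\im a|<1$, where $|\sigma_l(a)|\le(1-|\im a|)^{-l-1}$. The logistic loss extends to the same strip, and its Taylor coefficients of order $l\ge1$ at real points are at most $1$ in absolute value. Call a complex $\theta$ \emph{admissible} for $X$ if all pre-activations and the output $v^\top h_T$ lie in the strip. The admissible parameters form an open set on which $\ell(z;\cdot)$ is holomorphic. Below, feature maps are real, coefficient vectors may be complex, and $\ip\cdot\cdot$ is bilinear. A real function can be represented by the real part of its coefficient vector.

\textbf{Cauchy estimates in an RKHS}: Suppose that $F_\xi(z)$ is holomorphic in $\xi$ for each $z$, and that $\|F_\xi\|_k\le C$ for $|\xi|<\rho$. Then the $l$-th Taylor coefficient at $\xi=0$ has norm at most $C\rho^{-l}$. Indeed, $\|g\|_k\le C$ holds exactly when $|\sum_ic_ig(z_i)|\le C\|\sum_ic_i\Psi(z_i)\|$ for all finite sums, and the scalar Cauchy estimate applies to each such sum.

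\textbf{Multiplier algebras}: Let $\Phi$ map a set $\C$ of sequences into a Hilbert space, with $\|\Phi\|^2\le3/4$. The kernel $k=1/(1-\ip{\Phi(X)}{\Phi(X')})$ is at most $4$ and has the feature map $\Psi=\bigoplus_{l\ge0}\Phi^{\otimes l}$. Let $\A_\Phi$ consist of the functions $f$ for which $\|f\|=\sup\{\|fg\|_k:\|g\|_k\le1\}$ is finite. This is a Banach algebra whose norm dominates the supremum norm~\cite{agler}. Also $\|f\|_k\le\|f\|$, because $\|1\|_k\le1$. If the vectors $c_t$ are mutually orthogonal and $g_t\in\A_\Phi$, then
\begin{equation}\label{eq:row}
\Big\|\sum_t\ip{c_t}\Phi\, g_t\Big\|^2\le\sum_t\|c_t\|^2\|g_t\|^2 .
\end{equation}
To prove this, let $\|g\|_k\le1$ and write $g_tg=\ip{c'_t}\Psi$ with $\|c_t'\|\le\|g_t\|$. Then $\sum_t\ip{c_t}\Phi g_tg=\ip{\sum_tc_t\otimes c_t'}{\Phi\otimes\Psi}$. The tensors $c_t\otimes c'_t$ are orthogonal and $\Psi=1\oplus(\Phi\otimes\Psi)$, which gives~\eqref{eq:row}.

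\subsection{Perturbation Bound}

Let $\A$ be a Banach algebra of complex functions on a set $\C$ of sequences, with $\|1\|=1$ and $\sup|f|\le\|f\|$. The norm of a vector of such functions is the Euclidean norm of the norms of its entries. Fix a reference sequence $\bar X$ and real parameters $\bar\theta=(\bar W,U,v)$ with $\|U\|_F\le R_U$ and $\|v\|\le R_v$. The matrix $\bar W$ is arbitrary. Let $\bar h_t$ be the resulting states, put $a_t=U\bar h_{t-1}$, and let $R_h\ge\max(R,\max_t\|\bar h_t\|)$. The choice $R_h=R\sqrt{\hat D}$ is always valid. For $\kappa\ge2$ define
\[
\mu_\kappa=\frac{e^{-\kappa^2}}{4\kappa(1+\tau R_v)},\qquad\rho_\kappa=\frac{\mu_\kappa}{4\kappa R_h}.
\]

\begin{lemma}\label{lem:pert}
Let $\theta'=(W',U',v')$ be complex, with $\|\im W'\|_F\le\frac14$, $\|U'-U\|_F\le\rho_\kappa$ and $\|v'-v\|\le\rho_\kappa$. Suppose that the following two bounds hold in $\A$, for functions of $X\in\C$.
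\begin{enumerate}
\item[(P1)] For all coordinates $j$, all $l\ge1$ and all $g_1,\dots,g_T\in\A$,
\[
\Big\|\frac1T\sum_t\sigma_l\big((W'x_t+a_t)_j\big)g_t\Big\|\le\kappa^l\Big(\frac1T\sum_t\|g_t\|^2\Big)^{1/2}.
\]
\item[(P2)] For all $t$, the vector $f_t=\frac1T\sum_{r\le t}\beta^{t-r}\big[\sigma(W'x_r+a_r)-\sigma(\bar W\bar x_r+a_r)\big]$ has $\|f_t\|\le\mu_\kappa$.
\end{enumerate}
Then $\theta'$ is admissible for every $X\in\C$. For each label $y$, the function $X\mapsto\ell(X,y;\theta')-\ell(\bar X,y;\bar\theta)$ has norm at most $1$ in $\A$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_\kappa$. Let $h_t'$ be the states for $(X,\theta')$, and put $e_t=(h_t'-\bar h_t)/\tau$. The pre-activation at time $r$ is $W'x_r+a_r+q_r$, where
\[
q_r=(U'-U)\bar h_{r-1}+\tau U'e_{r-1},\qquad\|q_r\|\le\frac\mu{4\kappa}+\frac12\|e_{r-1}\|.
\]
The inequality uses $\tau\|U'\|_F\le\frac14+\tau\rho_\kappa\le\frac12$. We show by induction that $e_t$ is well defined and
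\begin{equation}\label{eq:ind}
\|e_t\|^2\le8\mu^2(1+2\kappa^2/T)^t,\qquad\text{so that}\qquad\|e_t\|\le3\mu e^{\kappa^2}=\frac3{4\kappa(1+\tau R_v)}.
\end{equation}
This holds for $e_0=0$. If it holds before time $t$, then $\|q_r\|\le\frac1{2\kappa}\le\frac14$ for $r\le t$. The pre-activations up to time $t$ then lie in the strip, and Taylor expansion in $q_r$ gives
\[
e_{t,j}=f_{t,j}+\sum_{l\ge1}\frac1T\sum_{r\le t}\sigma_l\big((W'x_r+a_r)_j\big)\,\beta^{t-r}q_{r,j}^l .
\]
Apply (P1), use $\|q_{r,j}^l\|\le(2\kappa)^{1-l}\|q_{r,j}\|$, and sum the squares over $j$. The $l$-th term, as a vector, has norm at most $2^{1-l}\kappa(\frac1T\sum_{r\le t}\|q_r\|^2)^{1/2}$. Hence
\[
\|e_t\|\le\mu+2\kappa\Big(\frac1T\sum_{r\le t}\|q_r\|^2\Big)^{1/2}\le2\mu+\kappa\Big(\frac1T\sum_{r<t}\|e_r\|^2\Big)^{1/2}.
\]
Thus $\|e_t\|^2\le8\mu^2+\frac{2\kappa^2}T\sum_{r<t}\|e_r\|^2$, and summing the geometric series gives~\eqref{eq:ind}. Finally, $\tau\|v'\|\le1+\tau R_v$, so
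\[
\|v'^\top h_T'-v^\top\bar h_T\|\le\frac\mu{4\kappa}+\frac3{4\kappa}\le\frac12 .
\]
Expanding the logistic loss at $y\,v^\top\bar h_T$ bounds the norm of the loss difference by $\sum_{l\ge1}2^{-l}=1$.
\end{proof}

\textbf{Bounds for a single sequence}: Take $\C=\{\bar X\}$, $\A=\mathbb C$ and $\kappa=2$. For $|\im a|\le\frac14$ and $l\ge1$ one has $|\sigma_l(a)|\le(4/3)^{l+1}\le2^l$. This gives (P1) and $\|f_t\|\le2\|W'-\bar W\|_F$. Consequently, for every $z$, the point $\theta'$ is admissible and
\begin{equation}\label{eq:scalar}
|\ell(z;\theta')-\ell(z;\bar\theta)|\le1\quad\text{whenever}\quad\|W'-\bar W\|_F\le\frac{\mu_2}3,\quad\|U'-U\|_F,\ \|v'-v\|\le\rho_2 .
\end{equation}
By Cauchy's estimate and polarization, the first three derivatives of $\ell(z;\cdot)$ at $\bar\theta$ have operator norm at most $27\rho_2^{-3}$.

\subsection{Proof of Theorem~\ref{thm:rep}(a)}

The proof first builds features of a single input vector, which fix the constant $\kappa$ in (P1). It then builds cells that are fine enough for (P2). Refining the cells does not change $\kappa$.

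\textbf{Bounds on the trajectory}: Let $\theta\in\K$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, one has $\|\tilde h_t\|\le R_W+\frac14\max_{r<t}\|\tilde h_r\|$. Hence $\|\tilde h_t\|\le\frac43R_W$, and we may take $R_h=2R^2$. Next, $h_t-h_{t-1}=\alpha\tilde h_t-(1-\beta)h_{t-1}$, and each of these two terms has norm at most $\frac43\alpha R_W$. Therefore $a_t=Uh_{t-1}$ satisfies
\begin{equation}\label{eq:tv}
\sum_{t<T}\|a_{t+1}-a_t\|\le\tfrac83\tau R_UR_W\le R .
\end{equation}

\textbf{Features of one input}: Fix a $\frac18$-net of the ball of radius $R$ in $\mathbb R^D$ that contains $0$ and has at most $(17R)^D$ points. A \emph{dictionary} $\D$ is a tuple of $m=\lceil64R^2\rceil+1$ net points, one of which is $0$. There are at most $C_R^D$ dictionaries. A matrix with $\|W\|_F\le R$ has fewer than $64R^2$ rows of norm above $\frac18$. So, whatever the width, some dictionary \emph{covers} $W$, meaning that each row of $W$ is within $\frac18$ of an entry.

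For a dictionary $\D$ and $\|x\|\le1$, define
\[
\phi(x)=\frac1{\sqrt{4mR}}\bigoplus_{\bar w\in\D}\Big[\big(1\oplus\mathbf 1_{[-R,\,\bar w^\top x]}\big)\otimes\bigoplus_{i\ge0}2^{-i}x^{\otimes i}\Big],
\]
where the indicator is an element of $L^2[-R,R]$. Then
\[
\ip{\phi(x)}{\phi(x')}=\frac1{4mR}\sum_{\bar w\in\D}\frac{1+R+\min(\bar w^\top x,\bar w^\top x')}{1-x^\top x'/4},
\]
so $\|\phi\|\le1$. The two indicators for $x$ and $x'$ differ by at most $(R\|x-x'\|)^{1/2}$ in $L^2$, and $\|x^{\otimes i}-x'^{\otimes i}\|\le i\|x-x'\|$. These give $\|\phi(x)-\phi(x')\|\le2\|x-x'\|^{1/2}$. Let $\|\cdot\|_\phi$ be the RKHS norm of $\phi$, for functions of $x$.

Let $a$ be real, $\bar w\in\D$ and $w''\in\mathbb C^D$. Applying $F(s)=F(-R)+\int_{-R}^sF'$ to $F=\sigma_l(\cdot+a)$, for which $|F|\le1$ and $|F'|\le l+1$, gives
\[
\big\|\sigma_l(\bar w^\top x+a)\,(w''^\top x)^i\big\|_\phi\le\sqrt{4mR}\,\sqrt{3R}\,(l+1)\,(2\|w''\|)^i .
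\]
Now let $w'$ be complex with $\|w'-\bar w\|\le\frac14$, and let $|\im a'|\le\frac14$. Expand $\sigma(w'^\top x+a')$ around $\bar w^\top x+\operatorname{Re}a'$ and use the binomial theorem. This yields
\begin{equation}\label{eq:one}
\|\sigma(w'^\top x+a')\|_\phi\le O(R^2)\sum_{l\ge0}(l+1)\big(2\|w'-\bar w\|+|\im a'|\big)^l=O(R^2).
\end{equation}

Put $\psi_{w,a}(x)=\sigma(w^\top x+a)-\sigma(a)$. There is a constant $C_1=O(R^2)$, with $C_1\ge1$, such that the following bounds hold whenever $w$ is real and within $\frac18$ of an entry of $\D$, $w'$ is complex with $\|w'-w\|\le\frac1{16}$, and $a,a'$ are real:
\begin{gather}
\|\sigma_l(w'^\top x+a)\|_\phi\le C_14^l,\qquad\|\psi_{w',a}-\psi_{w,a}\|_\phi\le C_1\|w'-w\|,\label{eq:c1}\\
\|\psi_{w,a}\|_\phi\le C_1\|w\|,\qquad\|\psi_{w,a}-\psi_{w,a'}\|_\phi\le C_1\|w\|\,|a-a'| .\label{eq:c2}
\end{gather}
The bounds~\eqref{eq:c1} are Cauchy estimates for~\eqref{eq:one}, in the variable $a$ and along the line through $w$ and $w'$. The first bound in~\eqref{eq:c2} holds even for $|\im a|\le\frac14$. For $\|w\|>\frac18$ it is immediate from~\eqref{eq:one}. For $\|w\|\le\frac18$ it follows from Cauchy estimates for $\xi\mapsto\psi_{\xi w,a}$, which vanishes at $0$ and has norm $O(R^2)$ for $|\xi|\le1/(4\|w\|)$, because $0\in\D$. A Cauchy estimate in $a$ then gives the second bound in~\eqref{eq:c2}.

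Now fix the following constants, which depend only on $R$:
\[
\kappa=8C_1,\qquad\zeta=\frac{e^{-\kappa^2}}{400\,\kappa\,C_1R^4},\qquad P=\lceil\zeta^{-2}\rceil .
\]

\textbf{Cells}: Let $x^\circ$ be the point nearest to $x$ in a fixed $\frac{\zeta^2}4$-net of the unit ball with $Q\le(12/\zeta^2)^D$ points. Then $\|\phi(x)-\phi(x^\circ)\|\le\zeta$. With $t_i=\lfloor iT/P\rfloor$, define
\[
Y_i(X)=\frac1T\sum_{r\le t_i}\phi(x_r^\circ),\qquad Y(X)=(Y_1(X),\dots,Y_P(X)).
\]
The vector $Y(X)$ is an average of $T$ \emph{atoms} of the form $(0,\dots,0,\phi(x^\circ),\dots,\phi(x^\circ))$. There are at most $PQ$ distinct atoms, each of squared norm at most $P$. Following Maurey~\cite{pisier}, sample $P^2$ of the $T$ atoms independently. Their mean has expected squared distance at most $1/P\le\zeta^2$ from $Y(X)$. So $Y(X)$ is within $\zeta$ of some average of $P^2$ atoms.

Call these averages centres. Assign $X$ to the cell $\C$ of the centre $Y^\C$ nearest to $Y(X)$, breaking ties in a fixed order. The number of cells is at most $(PQ)^{P^2}\le C_R^D$.

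\textbf{The kernel}: For $X\in\C$ define
\[
\Phi(X)=\frac1{2\sqrt T}\big(\phi(x_t)\big)_{t\le T}\ \oplus\ \frac1{2\zeta\sqrt T}\big(\phi(x_t)-\phi(x^\circ_t)\big)_{t\le T}\ \oplus\ \frac{Y(X)-Y^\C}{2\zeta}.
\]
Each of the three components has norm at most $\frac12$, so $\|\Phi\|^2\le\frac34$. Let $k_\D(z,z')=1/(1-\ip{\Phi(X)}{\Phi(X')})$ if $z$ and $z'$ have the same label and the same cell, and let $k_\D(z,z')=0$ otherwise. The required kernel $k$ is the average of $k_\D$ over all dictionaries.

Rounding the inputs takes $O(QDT)$ operations. The cell, and inner products of the third component, are computed from the frequencies of the atoms and their Gram matrix. The first two components need $O(T)$ values of $\ip{\phi(x)}{\phi(x')}$. Thus $k$ is evaluated in $C_R^DT$ operations.

Now fix $\theta=(W,U,v)\in\K$, a dictionary that covers $W$, a nonempty cell $\C$ and any $\bar X\in\C$. We apply Lemma~\ref{lem:pert} in $\A=\A_\Phi$, with $\bar\theta=\theta$ and any complex $\theta'$ with $\|\theta'-\theta\|\le\rho_\kappa$.

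\textbf{Verification of (P1)}: Any function $\psi(x_t)$ equals $\ip{c_t}\Phi$ for a vector $c_t$ of norm $2\sqrt T\|\psi\|_\phi$ supported on slot $t$ of the first component. So~\eqref{eq:row} gives
\begin{equation}\label{eq:slots}
\Big\|\frac1T\sum_t\psi_t(x_t)g_t\Big\|\le2\max_t\|\psi_t\|_\phi\Big(\frac1T\sum_t\|g_t\|^2\Big)^{1/2}.
\end{equation}
With~\eqref{eq:c1} this proves (P1), since $2C_14^l\le\kappa^l$.

\textbf{Deviation bound for partial sums}: Define $Z_t[\psi](X)=\frac1T\sum_{r\le t}(\psi(x_r)-\psi(\bar x_r))$. We claim that
\begin{equation}\label{eq:partial}
\|Z_t[\psi]\|\le7\zeta\|\psi\|_\phi .
\end{equation}
Let $\psi=\ip{\hat\psi}\phi$ with $\|\hat\psi\|\le1$, and let $i\ge0$ be the largest index with $t_i\le t$. Then $t-t_i\le T/P$ and, with $Y_0=0$,
\[
\frac1T\sum_{r\le t}\psi(x_r)=\frac1T\sum_{t_i<r\le t}\ip{\hat\psi}{\phi(x_r)}+\frac1T\sum_{r\le t_i}\ip{\hat\psi}{\phi(x_r)-\phi(x_r^\circ)}+\ip{\hat\psi}{Y_i(X)} .
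\]
Up to an additive constant, the three terms are linear functionals of the three components of $\Phi(X)$. Their norms are at most $2/\sqrt P\le2\zeta$, $2\zeta$ and $2\zeta$. Hence $Z_t[\psi]=\ip c{\Phi(X)}-\ip c{\Phi(\bar X)}$ with $\|c\|\le2\sqrt3\,\zeta$. By~\eqref{eq:row}, its norm is at most $2\|c\|\le7\zeta$.

\textbf{Verification of (P2)}: Let $w$ and $w'$ be the $j$-th rows of $W$ and $W'$, and put $\chi_r=\beta^{t-r}\psi_{w,a_{r,j}}$. Summation by parts gives
\[
f_{t,j}=\frac1T\sum_{r\le t}\beta^{t-r}\big(\psi_{w',a_{r,j}}-\psi_{w,a_{r,j}}\big)(x_r)+Z_t[\chi_t]+\sum_{r<t}Z_r[\chi_r-\chi_{r+1}] .
\]
By~\eqref{eq:c1} and~\eqref{eq:slots}, the first sum has norm at most $2C_1\|w'-w\|$. The weights $\beta^{t-r}$ are monotone in $r$ and lie in $[0,1]$, so~\eqref{eq:tv} and~\eqref{eq:c2} give
\[
\|\chi_t\|_\phi+\sum_{r<t}\|\chi_r-\chi_{r+1}\|_\phi\le C_1\|w\|(2+R)\le3C_1R\|w\| .
\]
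Apply~\eqref{eq:partial} and take the Euclidean norm over $j$. Since $\mu_\kappa\ge e^{-\kappa^2}/(8\kappa R^2)$,
\[
\|f_t\|\le2C_1\rho_\kappa+21\zeta C_1R^2\le\frac{\mu_\kappa}{16}+\frac{\mu_\kappa}2\le\mu_\kappa .
\]

\textbf{Bound on the RKHS norm}: Let $u$ be a unit vector and take $\theta'=\theta+\xi u$ with $|\xi|\le\rho_\kappa$. By Lemma~\ref{lem:pert} and the Cauchy estimate in $\xi$, the restriction of $g=u^\top\nabla^2\ell(\cdot;\theta)u$ to one label and one cell has RKHS norm at most $2\rho_\kappa^{-2}$. The RKHS of $k_\D$ is the orthogonal sum of these spaces over labels and cells. Passing from $k_\D$ to the average $k$ multiplies the squared norm by at most the number of dictionaries. As $R_h=2R^2$, both $\rho_\kappa^{-1}$ and $\rho_2^{-1}$ are at most $C_R$. Hence $\|g\|_k\le C_R^D$, and the first three derivatives of the loss are bounded by $27\rho_2^{-3}\le C_R$. This proves Theorem~\ref{thm:rep}(a). \qed

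\subsection{Proof of Theorem~\ref{thm:rep}(b)}

Take $R_h=R\sqrt{\hat D}$ and $\kappa=2$, and let $\C$ be the set of all sequences. For each label, \eqref{eq:simple} is the kernel $1/(1-\ip{\Phi(X)}{\Phi(X')})$ for
\[
\Phi(X)=\frac1{\sqrt T}\bigoplus_{t\le T}\bigoplus_{i\ge1}2^{-i}x_t^{\otimes i},\qquad\|\Phi\|^2\le\frac13 .
\]

\textbf{Small input weights}: By~\eqref{eq:row} for $i\ge1$, and by the Cauchy--Schwarz inequality for $i=0$,
\[
\Big\|\frac1T\sum_t(w^\top x_t)^ig_t\Big\|\le(2\|w\|)^i\Big(\frac1T\sum_t\|g_t\|^2\Big)^{1/2}\quad\text{in }\A_\Phi .
\]
Let $\bar W=0$ and $\|W'\|_F\le\mu_2/3$. For each row $w$ of $W'$, expand $\sigma_l(w^\top x+a)=\sum_i\binom{l+i}i\sigma_{l+i}(a)(w^\top x)^i$. This gives (P1) with the constant $(1-2\|w\|)^{-l-1}\le2^l$. It also gives $\|f_{t,j}\|\le\sum_{i\ge1}(2\|w\|)^i\le3\|w\|$, and so (P2). Thus Lemma~\ref{lem:pert} applies.

Fix $\theta\in\K$ and a unit vector $u$, and define
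\[
G_s(z)=\partial_\xi^2\,\ell\big(z;(sW,U,v)+\xi u\big)\big|_{\xi=0},
\]
so that $G_1=g$. By~\eqref{eq:omega}, $R_W/\Gamma=\mu_2/6$, and $\rho_2\le\mu_2/6$. Put $B_0=3\rho_2^{-2}$. The previous paragraph, applied to both labels, and the Cauchy estimate in $\xi$ give
\begin{equation}\label{eq:disc}
\|G_s\|_k\le B_0\qquad\text{for }|s|\le1/\Gamma .
\end{equation}
Applying~\eqref{eq:scalar} with $\bar W=(\operatorname{Re}s)W$ shows that $G_s(z)$ is holomorphic in $s$ with
\begin{equation}\label{eq:strip}
|G_s(z)|\le B_0\qquad\text{for }|\im s|\le1/\Gamma .
\end{equation}
If $\Gamma\le1$, then~\eqref{eq:disc} allows the choice $g_1=g$ and $g_2=0$.

\textbf{Large input weights}: Let $\Gamma>1$ and $q=\tanh\Gamma$. The map $s(\xi)=\Gamma^{-1}\operatorname{artanh}\xi$ sends the unit disc into the strip in~\eqref{eq:strip}, sends the disc $|\xi|\le\frac12$ into the disc in~\eqref{eq:disc}, and has $s(q)=1$. Write $G_{s(\xi)}=\sum_{i\ge0}F_i\xi^i$. Then $\|F_i\|_k\le B_02^i$ and $g=\sum_iq^iF_i$. For an integer $p\ge1$, split this series by Babenko's method~\cite{babenko}:
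\[
g_1=\sum_{i<p}(q^i-q^{2p-i})F_i,\qquad g_2=g-g_1=q^p\sum_{i\ge0}q^{|i-p|}F_i .
\]
Then $\|g_1\|_k\le B_02^p$. For fixed $z$, the last sum is the average of the boundary values of $\xi^{-p}G_{s(\xi)}(z)$ on $|\xi|=1$, weighted by the Poisson kernel $\sum_{i\in\mathbb Z}q^{|i|}\xi^i$. That kernel is nonnegative with mean one, so $|g_2|\le B_0q^p$.

Given $b$, choose $p=\lceil\log b/(2\log(2/q))\rceil$. Then $2^p\le2b^{\omega_\Gamma/2}$ and $q^p\le b^{(\omega_\Gamma-1)/2}$. In both cases the kernel is $(B,\omega_\Gamma)$-adapted with $B=27\rho_2^{-3}=\poly(\hat D,R)$. \qed

\section{Lower Bound for FastRNN}

This section proves Theorem~\ref{thm:lower} by Le Cam's two-point method. Write $\operatorname{sig}(a)=1/(1+e^{-a})$.

\textbf{The training sets}: Let every input vector of every example be $\mathbf e_1$, so that all examples have the same output $f(\theta)=v^\top h_T$. For $U=0$ and $W=R_W\mathbf e_1\mathbf e_1^\top$, the first coordinate of $h_T$ is $(1-(1-\alpha)^T)\tanh R_W\ge(1-e^{-\tau})\tanh R_W$. Hence some $\theta_0\in\K$ has
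\[
f(\theta_0)=f_0:=\min\{1,\,R_v(1-e^{-\tau})\tanh R_W\}.
\]
Put $p=\operatorname{sig}(f_0)\in(\frac12,\frac34)$ and $\gamma=(5+2R_v/f_0)\sqrt\epsilon$. Let $\epsilon$ be small enough that $p-\gamma\ge\operatorname{sig}(f_0/2)$. Draw the labels independently, with $\Pr(y=1)=p$ in the first case and $\Pr(y=1)=p-\gamma$ in the second. Since $n\ge25/\epsilon$, Chebyshev's inequality puts the fraction $\hat p$ of positive labels within $\sqrt\epsilon$ of its mean with probability at least $0.99$. Suppose that this happens and that~\eqref{eq:goal} holds. Write $\hat q=\operatorname{sig}(f(\hat\theta))$.

\textbf{The first case}: Up to an additive constant, $L(\theta)$ is the binary divergence $\mathrm{KL}(\hat p\,\|\operatorname{sig}f(\theta))$. Pinsker's inequality and the second condition in~\eqref{eq:goal} give
\[
2(\hat p-\hat q)^2\le\mathrm{KL}(\hat p\,\|\,p)+\epsilon\le\frac{(\hat p-p)^2}{p(1-p)}+\epsilon\le\frac{19}3\epsilon .
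\]
Therefore $\hat q\ge p-3\sqrt\epsilon$.

\textbf{The second case}: Suppose that $\hat q\ge p-3\sqrt\epsilon$. Then $f(\hat\theta)\ge f_0/2$ and $\hat q-\hat p\ge\gamma-4\sqrt\epsilon$. The $v$-component of any vector in $N_\K(\hat\theta)$ is a nonnegative multiple of $\hat v$, so
\[
\G(\hat\theta)\ge\frac{\hat v^\top\nabla_vL(\hat\theta)}{\|\hat v\|}=\frac{(\hat q-\hat p)f(\hat\theta)}{\|\hat v\|}\ge\frac{(\gamma-4\sqrt\epsilon)f_0}{2R_v}>\sqrt\epsilon .
\]
This contradicts~\eqref{eq:goal}, and so $\hat q<p-3\sqrt\epsilon$.

\textbf{Counting the examples}: The event $\hat q\ge p-3\sqrt\epsilon$ is determined by the output of the algorithm. Its probability is at least $0.74$ in the first case and at most $0.26$ in the second. Each newly read label is an independent draw, whichever index the algorithm chooses. If at most $M$ examples are read, Pinsker's inequality gives
\[
2(0.48)^2\le M\cdot\mathrm{KL}(p-\gamma\,\|\,p)\le\tfrac{16}3M\gamma^2 .
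\]
Hence $M\ge1/\big(12(5+2R_v/f_0)^2\epsilon\big)$, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
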